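\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\pr}[1]{\mathtt{#1}}
\newcommand{\E}{\pr{E}}
\newcommand{\bdd}{\ensuremath{\mathtt{bdd}}}
\newcommand{\fc}{\ensuremath{\mathtt{fc}}}
\newcommand{\rs}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\Sk}{\mathit{Sk}}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\cone}{\mathsf{cone}}
\newcommand{\tour}{\mathsf{tour}}

\title{Small Cliques Allowed:\\ Tournament Size and Colorability in a Loop-Free Chase}
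\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Larroque, Ostropolski-Nalewaja and Thomazo proved that tournaments have bounded size in a loop-free chase of a rule set with bounded derivation depth (\bdd). They asked how large these tournaments can be, and proposed colorability as the next step. We give lower bounds in both directions. In their binary normal form, suppose that $m$ valley queries define the edges. Then the largest possible tournament has exactly $3^m$ vertices if every pair is joined in just one direction, exactly $2^m$ if every pair is joined in both, and between $3^m$ and $4^m$ if the two cases may mix. For arbitrary rule sets we give an upper bound that is triply exponential in the derivation depth of the edge predicate, and we show that three exponentials are needed. Colorings behave much worse, even for $m=1$. For every $k\geq2$, some \bdd{} rule set has a bipartite chase but no $k$-colorable finite model, and no algorithm separates the \bdd{} rule sets with a bipartite chase from those whose chase is not $k$-colorable.
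\end{abstract}

\section{Introduction}

In ontology-based query answering, a database $\I$ is queried together with a set $\rs$ of existential rules. The certain answers can be read from a single model, the \emph{chase} $\Ch(\I,\rs)$, which maps homomorphically into all other models~\cite{DNR}. The chase is often infinite. Query answering nevertheless remains decidable when $\rs$ is \emph{UCQ-rewritable} or, equivalently, has \emph{bounded derivation depth} (\bdd): each conjunctive query can then be replaced by a union of conjunctive queries to be evaluated on $\I$ alone.

\paragraph{Finite models}
A rule set is \emph{finitely controllable} (\fc) if its finite models entail the same conjunctive queries as all its models. Gogacz and Marcinkowski conjectured that \bdd{} implies \fc~\cite{GM13}, and proved finite controllability for sticky rules~\cite{GM17}. The analogous statement for rule sets of bounded treewidth is false~\cite{OT26}. The conjecture has drawn attention to the graphs that a \bdd{} rule set can build over a binary predicate $\E$ without deriving a loop $\E(x,x)$.

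\paragraph{Tournaments}
Larroque, Ostropolski-Nalewaja and Thomazo~\cite{LOT} showed that such a graph cannot contain arbitrarily large tournaments. Here a \emph{tournament} is a set of vertices any two of which are joined in at least one direction. Their proof first brings the rule set into a normal form, called \emph{regal}. Every edge $\E(s,t)$ is then witnessed by one of finitely many \emph{valley queries}, which inspect only the ancestors of $s$ and $t$. One valley query yields tournaments of size at most $3$. With $m$ of them, the proof gives the $m$-color Ramsey number $R(4,\dots,4)$, whose classical upper estimate is $m^{O(m)}$. The true maximal size is left as an open question in~\cite[Section~6]{LOT}.

\begin{example}
Suppose that some terms represent pairs $(a,b)$ with $a\neq b$, and point to their components through predicates $\pr{Tail}$ and $\pr{Head}$. The valley query $\exists v\;\pr{Head}(v,x)\wedge\pr{Tail}(v,y)$ draws an edge from $(a,b)$ to $(b,c)$. This creates no loop. It does create the tournament $(1,2),(2,3),(3,1)$, and it joins $(1,2)$ and $(2,1)$ in both directions.
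\end{example}

\paragraph{Colorings}
The same paper conjectures that a loop-free chase of a \bdd{} rule set is finitely colorable. The tournament bound is effective: the size of the largest tournament can be computed (see Section~\ref{sec:discussion}). It is natural to ask how much of this can carry over to colorings.

\paragraph{Contributions}
We call a tournament \emph{strict} if every pair is joined in exactly one direction, which is the usual meaning of the word, and a \emph{clique} if every pair is joined in both. Our first result concerns \emph{streamlined} rule sets, which include the regal ones. A \emph{valley cover} is a family of valley queries that together define $\E$ in the chase. Section~\ref{sec:main} gives both definitions. We write $\Ch(\rs)$ for the chase of the trivial instance $\{\top\}$.

\begin{theorem}\label{thm:exact}
Let $m\geq1$, and let $\rs$ be a streamlined rule set such that $\Ch(\rs)$ is loop-free and $\E$ has a valley cover of size at most $m$. Then, in $\Ch(\rs)$:
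\begin{enumerate}
\item every clique has at most $2^m$ vertices;
\item every strict tournament has at most $3^m$ vertices;
\item every set of $n$ vertices contains an independent set of size at least $n/4^m$, and every tournament has fewer than $4^m$ vertices.
\end{enumerate}
For every $m$, the bounds in (1) and (2) are attained by regal rule sets, and the divisor $4^m$ in (3) cannot be replaced by any smaller number, even for regal rule sets.
\end{theorem}

For tournaments that mix single and double edges, Theorem~\ref{thm:exact} places the maximum between $3^m$ and $4^m-1$. We do not determine it further. Our second result needs no normal form.

\begin{theorem}\label{thm:depth}
Let $\rs$ have at most $b$ atoms per body and at most $v$ variables per head, where $b,v\geq2$, and let $\E$ have derivation depth at most $k$ under $\rs$. For a finite instance $\I$, put $n=|\adom(\I)|+|\rs|+1$. Then every tournament of $\Ch(\I,\rs)$ whose vertices carry no loop has size at most
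\[(8n)^{v^{2b^k+2}}.\]
Conversely, for every $k\geq0$ there is a UCQ-rewritable set $\mathcal{T}_k$ of $k+6$ rules, with $b=3$ and $v=4$, under which $\E$ has derivation depth at most $k+2$, and such that $\Ch(\mathcal{T}_k)$ is loop-free and contains a tournament of size $2^{2^{2^k}}$.
\end{theorem}

The upper bound implies the main theorem of~\cite{LOT}, and it assumes rewritability only for the query $\E(x,y)$. Our third result limits what a theorem on colorings can deliver.

\begin{theorem}\label{thm:color}
Let $\mathfrak{C}$ be the class of UCQ-rewritable streamlined rule sets $\rs$ such that $\Ch(\rs)$ is finitely colorable and $\E$ has a valley cover of size one. For every $k\geq2$:
\begin{enumerate}
\item some $\rs\in\mathfrak{C}$ has a bipartite chase $\Ch(\rs)$ but no $k$-colorable finite model;
\item no algorithm, given $\rs\in\mathfrak{C}$, accepts whenever $\Ch(\rs)$ is bipartite and rejects whenever $\Ch(\rs)$ is not $k$-colorable.
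\end{enumerate}
\end{theorem}

None of these results uses or refutes either of the two conjectures above.

\paragraph{Earlier work that we build on}
Valley queries, the removal of peaks, and the fact that the answer variables of a valley query determine its match all come from~\cite{LOT}. They lead us to graphs defined by equalities, where we use three classical tools: the rank argument of Lov\'asz, Ne\v{s}et\v{r}il and Pultr~\cite{LNP} and Alon~\cite{Alon}, Tuza's random coloring of set pairs~\cite{Tuza}, and Lov\'asz's orthogonal representations~\cite{Lovasz}. The constant $4$ is familiar from the fractional chromatic number of shift graphs~\cite{ST}. We have not found the bound $3^m$ in the literature.

Regarding Theorem~\ref{thm:color}, monadic Datalog queries are known to be undecidable over the grids that sticky rules can build~\cite{FLOR}. Homomorphism and coloring problems are undecidable for automatic structures~\cite{CM,Aut}, and like~\cite{CM} we reduce from a connectivity problem. The difficulty in our setting is the gap between $2$ and $k$. A \bdd{} chase cannot signal the halting of a machine by a large clique, since the presence of a given clique is decidable. We use Stiebitz's theorem on generalized Mycielski graphs~\cite{Stiebitz,GJS} instead.

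\paragraph{Organization of the paper}
Sections~\ref{sec:prelim} and~\ref{sec:main} fix the definitions. Section~\ref{sec:reduce} translates between rule sets and equalities, and Section~\ref{sec:exact} uses this translation to prove Theorem~\ref{thm:exact}. Theorems~\ref{thm:depth} and~\ref{thm:color} are proved in Sections~\ref{sec:depth} and~\ref{sec:color}. Section~\ref{sec:discussion} describes what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Rules and the Chase}

We use the conventions of~\cite{LOT}. An \emph{instance} $\I$ is a set of atoms, and $\adom(\I)$ is its set of terms. Every instance contains the nullary atom $\top$, which we never count. A \emph{rule} has the form $B(\bar x,\bar y)\to\exists\bar z\;H(\bar y,\bar z)$, where the \emph{body} $B$ and the \emph{head} $H$ are conjunctions of atoms without constants. Its \emph{frontier} is $\bar y$, and it is \emph{Datalog} if $\bar z$ is empty. Rule sets are finite.

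A \emph{trigger} is a rule together with a homomorphism from its body to an instance. Firing it \emph{creates} a fresh term for each existential variable and \emph{outputs} the resulting image of the head. We use the oblivious chase. Thus $\Ch_0(\I,\rs)=\I$, step $n+1$ fires all triggers over $\Ch_n(\I,\rs)$ that have not been fired yet, and $\Ch(\I,\rs)$ is the union of all steps. The \emph{rank} of an atom is the first step that contains it.

The chase is a model of $\rs$, and it is \emph{universal}: every homomorphism from $\I$ to a model of $\rs$ extends to $\Ch(\I,\rs)$. When $\rs$ is clear, $\J\vdash\E(s,t)$ means that $s,t\in\adom(\J)$ and $\E(s,t)\in\Ch(\J,\rs)$.

\subsection{UCQ-rewritability}

A \emph{rewriting} of a conjunctive query (CQ) $q$ is a union of CQs (UCQ) that returns, on every instance $\J$, exactly those answers of $q$ in $\Ch(\J,\rs)$ that lie in $\adom(\J)$. A rule set is \emph{UCQ-rewritable} if every CQ has a rewriting. A rewriting is \emph{injective} if every answer is obtained by an injective match of some disjunct. A rewriting becomes injective once we add all identifications of variables in its disjuncts~\cite[Proposition~6]{LOT}.

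We say that $\E$ has \emph{derivation depth at most $k$} if $\J\vdash\E(s,t)$ always implies $\E(s,t)\in\Ch_k(\J,\rs)$. Such a $k$ exists for every UCQ-rewritable rule set, since these are exactly the \bdd{} ones~\cite[Proposition~4]{LOT}.

A rule set is \emph{non-recursive} if its predicates can be ordered so that, in each rule, all body predicates precede all head predicates. One criterion covers all our examples.

\begin{lemma}\label{lem:stack}
Suppose that no body of $\rs_1$ repeats a variable, that $\rs_2$ is non-recursive, and that no head predicate of $\rs_2$ occurs in a body of $\rs_1$. Then $\rs_1\cup\rs_2$ is UCQ-rewritable.
\end{lemma}
\begin{proof}
The set $\rs_1$ is sticky, hence UCQ-rewritable~\cite{CGP}. The set $\rs_2$ is UCQ-rewritable because its chase stops after a bounded number of steps. The chase of the union can be obtained by running $\rs_1$ and then $\rs_2$. So it suffices to rewrite against $\rs_2$ and then against $\rs_1$, as in~\cite[Lemma~5]{LOT}.
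\end{proof}

\subsection{Other Useful Notions}

\paragraph{Graphs}
Graph terminology applied to an instance refers to its $\E$-atoms, unless stated otherwise. A set of vertices is \emph{independent} if it spans no edge and no loop. A graph is \emph{$k$-colorable} if it is a union of $k$ independent sets, and \emph{bipartite} if it is $2$-colorable. Tournaments are finite. An undirected graph is viewed as a symmetric directed one.

\paragraph{Multisets}
A finite multiset of natural numbers \emph{decreases} when one or more of its elements are replaced by finitely many smaller numbers, possibly none. This order is well-founded~\cite{DM}.

\section{The Main Results}\label{sec:main}

We now define the terms used in Theorems~\ref{thm:exact} and~\ref{thm:color}.

\begin{definition}[Skeleton]
A \emph{birth atom} of a trigger is an atom of its output that contains a term it creates. The \emph{skeleton} $\Sk(\I,\rs)$ consists of $\I$ and all birth atoms of $\Ch(\I,\rs)$. We abbreviate $\Sk(\{\top\},\rs)$ to $\Sk(\rs)$.
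\end{definition}

\begin{definition}[Streamlined]
A rule set is \emph{streamlined} if its predicates have arity at most two and each of its non-Datalog rules satisfies two conditions. First, every binary head atom is $\pr{A}(y,z)$ with $y$ in the frontier and $z$ existential. Second, no binary predicate occurs twice in the head.
\end{definition}

These conditions are called forward-existential and predicate-unique in~\cite{LOT}. A \emph{regal} rule set satisfies both, is UCQ-rewritable, and is \emph{quick}: on any instance $\J$, an atom produced with its frontier terms in $\adom(\J)$ already appears at step one.

In the next two statements, every binary atom counts as a directed edge, whatever its predicate.

\begin{observation}\label{obs:functional}
Let $\rs$ be streamlined. Then $\Sk(\rs)$ is acyclic, and for each term $z$ and binary predicate $\pr{A}$ it contains at most one atom $\pr{A}(u,z)$.
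\end{observation}
\begin{proof}
Such an atom is output by the trigger that creates $z$. The head of its rule contains at most one $\pr{A}$-atom, and $u$ was created at an earlier step.
\end{proof}

\begin{definition}[Valley cover]
A \emph{valley query} is a CQ $q(x,y)$ over predicates of arity at most two, with distinct answer variables and no directed cycle, in which every variable has a directed path, possibly empty, to $x$ or to $y$. A \emph{valley cover} of $\E$ is a finite set $V$ of valley queries such that
\[\E(s,t)\in\Ch(\rs)\iff \Sk(\rs)\models q(s,t)\ \text{ for some }q\in V.\]
\end{definition}

The bound of~\cite{LOT} is stated in terms of the number $|Q|$ of disjuncts of an injective rewriting of $\E(x,y)$. For that parameter we obtain the exact order of the exponent.

\begin{corollary}\label{cor:Q}
Let $\rs$ be regal with $\Ch(\rs)$ loop-free, and let $Q$ be an injective rewriting of $\E(x,y)$. Then every tournament of $\Ch(\rs)$ has fewer than $4^{|Q|}$ vertices. For every $m\geq1$ there are such $\rs$ and $Q$ with $|Q|=5m+2$ and a tournament of size $3^m$.
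\end{corollary}

\section{Reducing Rule Sets to Equalities}\label{sec:reduce}

\subsection{Removing Peaks}

We begin with a version of the peak removing argument of~\cite{LOT} that applies to any rule set $\rs$ and any instance $\I$.

\begin{definition}
Let $\E(s,t)\in\Ch(\I,\rs)$. A \emph{witness} for this atom is a finite $\J\subseteq\Ch(\I,\rs)$ with $\J\vdash\E(s,t)$. It is \emph{minimal} if its multiset of ranks is minimal among all witnesses. A \emph{peak} of $\J$ is a non-empty set $Z\subseteq\J$ of birth atoms of one trigger $\tau$, such that no term of $Z$ created by $\tau$ equals $s$, equals $t$, or occurs in $\J\setminus Z$.
\end{definition}

Minimal witnesses exist, because $\{\E(s,t)\}$ is a witness and the multiset order is well-founded.

\begin{lemma}\label{lem:peak}
A minimal witness contains no other witness, is included in $\Sk(\I,\rs)$, and has no peak.
\end{lemma}
\begin{proof}
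Let $\J$ be minimal. Removing atoms decreases the multiset of ranks, which gives the first claim.

If one of the other claims fails, we choose a trigger $\tau$ and a set $Z\subseteq\J$. If $\J$ has an atom $\alpha$ outside the skeleton, let $Z=\{\alpha\}$ and let $\tau$ output $\alpha$ at the step given by its rank. Then $\alpha$ contains no term created by $\tau$. Otherwise, let $Z$ be a peak and $\tau$ its trigger.

Let $\J'$ be $\J\setminus Z$ together with the image of the body of $\tau$. The added atoms have smaller rank than those of $Z$, so the multiset of ranks decreases. The trigger $\tau$ fires again in $\Ch(\J',\rs)$. Send the terms of $Z$ that $\tau$ created to their new copies, and fix all other terms. This is a homomorphism from $\J$ to $\Ch(\J',\rs)$ that fixes $s$ and $t$. By universality, $\J'\vdash\E(s,t)$, contradicting minimality.
\end{proof}

\begin{lemma}\label{lem:cover}
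Let $\rs$ be streamlined with $\Ch(\rs)$ loop-free, and let $Q$ be an injective rewriting of $\E(x,y)$. Then the valley queries in $Q$ form a valley cover.
\end{lemma}
\begin{proof}
If a disjunct of $Q$ holds for $(s,t)$ in the skeleton, then $\E(s,t)\in\Ch(\rs)$, since the chase is a model of $\rs$.

Conversely, let $\J$ be a minimal witness for $\E(s,t)$, and note that $s\neq t$. By Lemma~\ref{lem:peak} and Observation~\ref{obs:functional}, the binary atoms of $\J$ form an acyclic graph. Suppose that a term $z\notin\{s,t\}$ has no outgoing edge in this graph. The atoms of $\J$ containing $z$ then have the form $\pr{U}(z)$ or $\pr{A}(u,z)$. They are birth atoms of the trigger that creates $z$, and they contain no other term created by it. So they form a peak, which is impossible.

Hence every term of $\J$ has a directed path to $s$ or $t$. Some $q\in Q$ maps injectively into $\J$ with answer $(s,t)$. Its image is a witness, so it is all of $\J$. Thus $q$ is a valley query.
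\end{proof}

\subsection{From Valley Queries to Equalities}

\begin{definition}
An \emph{equality cover} of size $m$ of a directed graph consists of functions $f_1,g_1,\dots,f_m,g_m$ on its vertices such that $(s,t)$ is an edge if and only if $f_i(s)=g_i(t)$ for some $i$. The values of these functions are called \emph{labels}.
\end{definition}

Such a graph is loop-free exactly when $f_i(s)\neq g_i(s)$ for all $i$ and $s$.

\begin{lemma}\label{lem:equal}
If $\rs$ is streamlined and $\E$ has a valley cover of size $m$, then $\Ch(\rs)$ has an equality cover of size $m$.
\end{lemma}
\begin{proof}
Let $q(x,y)$ belong to the cover. Let $X$ and $Y$ be the sets of variables with a directed path to $x$ and to $y$, respectively. Let $q_X$ and $q_Y$ consist of the atoms whose variables all lie in $X$, respectively in $Y$. Every atom belongs to one of the two: if its last argument lies in $X$ then so does its first, and likewise for $Y$.

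By Observation~\ref{obs:functional}, at most one map on $X$ sends $x$ to a given term $s$ and $q_X$ into $\Sk(\rs)$. Let $f(s)$ be the restriction of this map to $X\cap Y$, or a special label $\bot_1$ if there is no such map. Define $g(t)$ in the same way from $y$ and $q_Y$, with a different special label $\bot_2$. The two maps combine into a match of $q$ exactly when they exist and agree on $X\cap Y$. So $\Sk(\rs)\models q(s,t)$ if and only if $f(s)=g(t)$.
\end{proof}

\subsection{From Equalities to Rule Sets}

\begin{lemma}\label{lem:realize}
Let $G$ be a finite graph with an equality cover of size $m\geq1$. There is a regal rule set $\rs_G$ such that $\Ch(\rs_G)$ is $G$ plus isolated vertices, $\E$ has a valley cover of size $m$, and $\E(x,y)$ has an injective rewriting with $5m+2$ disjuncts.
\end{lemma}
\begin{proof}
For every $i\leq m$, every label $a$ and every vertex $s$, take the rules
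\begin{align*}
\top&\to\exists z\;\pr{C}_{i,a}(z),\\
\bigwedge_{j\leq m}\pr{C}_{j,f_j(s)}(u_j)\wedge\pr{C}_{j,g_j(s)}(v_j)&\to\exists z\;\bigwedge_{j\leq m}\pr{Out}_j(u_j,z)\wedge\pr{In}_j(v_j,z),\\
\pr{Out}_i(v,x)\wedge\pr{In}_i(v,y)&\to\E(x,y).
\end{align*}
The chase creates one term for each pair $(i,a)$ and one for each vertex. The last rules then draw exactly the edges of $G$, and their bodies form a valley cover.

The rule set is streamlined and non-recursive. On any instance $\J$, every new $\pr{C}$-, $\pr{Out}$- or $\pr{In}$-atom has a fresh term as its last argument. Hence a trigger whose frontier is mapped into $\adom(\J)$ has its whole body mapped into $\J$. This shows that $\rs_G$ is quick. It also shows that $\E(x,y)$ and the $m$ bodies form a rewriting of $\E(x,y)$. Two variables can be partitioned in two ways and three variables in five, which gives $5m+2$ disjuncts in the injective rewriting.
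\end{proof}

\section{Proving Theorem~\ref{thm:exact}}\label{sec:exact}

\subsection{Upper Bounds}

\begin{proposition}\label{prop:upper}
Statements (1), (2) and (3) of Theorem~\ref{thm:exact} hold in every loop-free graph with an equality cover of size at most $m$, where $m\geq1$.
\end{proposition}
\begin{proof}
We may assume that the cover has size exactly $m$, by adding pairs of distinct constant functions. Each statement concerns a finite set $S$ of $n$ vertices, so only finitely many labels matter.

\smallskip\noindent\emph{(1)} Let $S$ be a clique, and identify the labels with distinct real numbers. The $S\times S$ matrix with entries
\[\prod_{i\leq m}\bigl(f_i(s)-g_i(t)\bigr)\]
is diagonal, with non-zero diagonal entries. Expanding the product writes it as a sum of $2^m$ matrices of rank at most one. Hence $n\leq2^m$.

\smallskip\noindent\emph{(2)} Let $S$ be a strict tournament. Take orthonormal vectors $e_a$, one for each label $a$, and a unit vector $e_*$ orthogonal to all of them. Put
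\[u_i(s)=e_*+e_{f_i(s)}-e_{g_i(s)},\qquad u(s)=u_1(s)\otimes\dots\otimes u_m(s).\]
Since $f_i(s)\neq g_i(s)$, we have $\|u(s)\|^2=3^m$. Writing $[\,\cdot\,]$ for truth values,
\begin{align*}
\langle u_i(s),u_i(t)\rangle=1&+[f_i(s)=f_i(t)]+[g_i(s)=g_i(t)]\\
&-[f_i(s)=g_i(t)]-[g_i(s)=f_i(t)].
\end{align*}
Consider an edge $(s,t)$ within $S$, and choose $i$ with $f_i(s)=g_i(t)$. The third bracket is $1$. The first is $0$, because $f_i(s)=g_i(t)\neq f_i(t)$. The second is $0$, because $g_i(t)=f_i(s)\neq g_i(s)$. The fourth is $0$, because $(t,s)$ is not an edge. So the inner product vanishes, and the vectors $u(s)$ for $s\in S$ are pairwise orthogonal.

The unit vector $h=e_*\otimes\dots\otimes e_*$ satisfies $\langle h,u(s)\rangle=1$ for all $s$. Bessel's inequality gives
\[1=\|h\|^2\geq\sum_{s\in S}\frac{\langle h,u(s)\rangle^2}{\|u(s)\|^2}=\frac{n}{3^m}.\]

\smallskip\noindent\emph{(3)} Color each pair $(i,a)$, where $a$ is a label, red or blue, uniformly and independently. Keep $s\in S$ if, for every $i$, the pair $(i,f_i(s))$ is red and the pair $(i,g_i(s))$ is blue. These $2m$ pairs are distinct, so $s$ is kept with probability $4^{-m}$. The kept vertices form an independent set of expected size $n/4^m$.

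If $S$ is a tournament, at most one vertex is ever kept, and none is kept when all pairs are red. Hence $n/4^m<1$.
\end{proof}

For $m=1$, statement (3) recovers the bound of three vertices from~\cite{LOT}.

\subsection{Matching Examples}

\begin{proposition}\label{prop:lower}
For every $m\geq1$ and $p\geq2$, each of the following is a finite loop-free graph with an equality cover of size $m$:
\begin{enumerate}
\item a clique of size $2^m$;
\item some strict tournament of size $3^m$;
\item some graph whose independent sets contain at most a fraction $\bigl(4-\frac4p\bigr)^{-m}$ of the vertices.
\end{enumerate}
\end{proposition}
\begin{proof}
For (1), take the vertex set $\{0,1\}^m$ with $f_i(s)=s_i$ and $g_i(s)=1-s_i$.

For (2), take the vertex set $\mathbb{Z}_3^m$ with
\[f_i(s)=(s_1,\dots,s_{i-1},s_i+1),\qquad g_i(s)=(s_1,\dots,s_i).\]
Then $(s,t)$ is an edge exactly when $s\neq t$ and $t_i=s_i+1$ at the first position $i$ where they differ. This holds for exactly one ordering of any two distinct vertices.

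For (3), take all words of length $m$ whose letters are pairs $(a,b)$ of distinct elements of $\{1,\dots,p\}$. Let $g_i$ and $f_i$ return the first and second component of the $i$-th letter. There are $(p(p-1))^m$ vertices. If $U$ is independent, then $f_i(U)$ and $g_i(U)$ are disjoint for every $i$. Therefore $|U|\leq\prod_i|f_i(U)|\,|g_i(U)|\leq(p^2/4)^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:Q}]
The upper bounds of the theorem follow from Lemma~\ref{lem:equal} and Proposition~\ref{prop:upper}. Their optimality follows from Proposition~\ref{prop:lower} and Lemma~\ref{lem:realize}, letting $p$ grow in (3). For the corollary, Lemma~\ref{lem:cover} supplies a valley cover of size at most $|Q|$, and Lemma~\ref{lem:realize} counts the disjuncts in the example.
\end{proof}

\section{Proving Theorem~\ref{thm:depth}}\label{sec:depth}

\subsection{The Upper Bound}

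Fix $\rs,\I,b,v,k,n$ as in the theorem, and put $\ell=b^k$. If $\J\vdash\E(s,t)$, then $\E(s,t)$ has a derivation tree of height at most $k$ and branching at most $b$. Its leaves are at most $\ell$ atoms of $\J$, and they suffice to derive $\E(s,t)$. By Lemma~\ref{lem:peak}, every minimal witness therefore has at most $\ell$ atoms.

Number the variables in the head of each rule. If a term $u$ is created by a trigger $\tau$, let $u\cdot j$ be the term that the $j$-th head variable takes in the output of $\tau$. We leave $u\cdot j$ undefined if there is no such variable or if $u\in\adom(\I)$. Iterating, we obtain $u\cdot w$ for words $w$ over $\{1,\dots,v\}$, with $u\cdot\varepsilon=u$. Let $W$ be the set of words of length at most $\ell$, so that $|W|\leq v^{\ell+1}$.

\begin{lemma}\label{lem:near}
Let $\J$ be a minimal witness for $\E(s,t)$, and let $\tau$ have a birth atom in $\J$. Then $\tau$ creates a term $s\cdot w$ or $t\cdot w$ with $|w|<\ell$.
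\end{lemma}
\begin{proof}
The birth atoms of $\tau$ in $\J$ do not form a peak. So $\tau$ creates $s$, or $t$, or a term that occurs in another atom of $\J$. In the last case, that atom is not in $\I$, so it is a birth atom of another trigger $\tau'$. The term is then a frontier term of $\tau'$, and $\tau'$ fires at a later step than $\tau$.

Repeating the argument gives a chain of distinct triggers, each creating a frontier term of the next, the last of which creates $s$ or $t$. Each has a birth atom in $\J$, so the chain has at most $\ell$ members. If a trigger creates $u$, then all its frontier terms have the form $u\cdot j$. Following the chain backwards yields $w$.
\end{proof}

\begin{definition}
The \emph{type} of a term $u$ records, for each $w\in W$, one of the following: that $u\cdot w$ is undefined, the element of $\adom(\I)$ that it equals, or the rule whose trigger creates it. The type also records for which $w,w'\in W$ the terms $u\cdot w$ and $u\cdot w'$ are defined and equal.
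\end{definition}

There are at most $n^{|W|}2^{|W|^2}$ types.

\begin{lemma}\label{lem:type}
Let $s$ and $t$ have the same type. If $\Ch(\I,\rs)$ contains $\E(s,t)$ but not $\E(s,s)$, then there are $w,w'\in W$ such that $s\cdot w=t\cdot w'$ and $s\cdot w\neq s\cdot w'$, all these terms being defined.
\end{lemma}
\begin{proof}
Suppose not. Define $\varphi$ to be the identity on $\adom(\I)$ and on the terms $s\cdot w$, and put $\varphi(t\cdot w)=s\cdot w$, for $w\in W$. This is well defined. Indeed, equality of types gives $s\cdot w=s\cdot w'$ whenever $t\cdot w=t\cdot w'$, and gives $s\cdot w=t\cdot w$ whenever $t\cdot w\in\adom(\I)$. Our supposition gives $s\cdot w=s\cdot w'$ whenever $s\cdot w=t\cdot w'$.

Let $\J$ be a minimal witness for $\E(s,t)$. We check that $\varphi$ maps $\J$ into $\Ch(\I,\rs)$. Atoms of $\I$ are fixed. By Lemmas~\ref{lem:peak} and~\ref{lem:near}, any other atom of $\J$ is output by a trigger that creates $s\cdot w$ or $t\cdot w$, with $|w|<\ell$. In the first case its terms have the form $s\cdot wj$, so it is fixed. In the second case it is $\pr{A}(t\cdot wj_1,\dots,t\cdot wj_r)$, where $j_1,\dots,j_r$ are the numbers of the arguments of an $\pr{A}$-atom in the head. The trigger that creates $s\cdot w$ uses the same rule, so it outputs $\pr{A}(s\cdot wj_1,\dots,s\cdot wj_r)$.

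Since $\varphi(s)=\varphi(t)=s$, universality gives $\E(s,s)\in\Ch(\I,\rs)$, a contradiction.
\end{proof}

Now take a tournament whose vertices carry no loop, and let $S$ be the set of its vertices of one type. Consider the pairs $w,w'\in W$ for which this type declares $u\cdot w$ and $u\cdot w'$ to be defined and different. For each pair put $f(u)=u\cdot w$ and $g(u)=u\cdot w'$. These functions define a loop-free graph on $S$ with an equality cover of size at most $|W|^2$. By Lemma~\ref{lem:type}, this graph contains all $\E$-edges within $S$. Proposition~\ref{prop:upper} gives $|S|\leq4^{|W|^2}$. Summing over the types, the tournament has size at most
\[n^{|W|}\,8^{|W|^2}\leq(8n)^{v^{2\ell+2}}.\]

\subsection{The Lower Bound}

\subsubsection*{The Rule Set}
Let $\mathcal{T}_k$ consist of the following $k+6$ rules:
\begin{align*}
\top&\to\exists z\;\pr{V}(z)\wedge\pr{Leaf}_c(z)&&(c=0,1),\\
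\pr{V}(u)\wedge\pr{V}(u')&\to\exists z\;\pr{L}(u,z)\wedge\pr{R}(u',z)\wedge\pr{V}(z),\\
\pr{A}(u,x)\wedge\pr{A}(u',y)&\to\pr{P}_0(u,u',x,y)&&(\pr{A}=\pr{L},\pr{R}),\\
\pr{P}_j(u,u',z,z')\wedge\pr{P}_j(z,z',x,y)&\to\pr{P}_{j+1}(u,u',x,y)&&(0\leq j<k),\\
\pr{P}_k(u,u',x,y)\wedge\pr{Leaf}_0(u)\wedge\pr{Leaf}_1(u')&\to\E(x,y).
\end{align*}
It is UCQ-rewritable by Lemma~\ref{lem:stack}, with the first three rules as $\rs_1$.

\subsubsection*{Its Derivation Depth}
Let $\J$ be any instance. An $\pr{L}$-, $\pr{R}$- or $\pr{Leaf}$-atom of $\Ch(\J,\mathcal{T}_k)$ whose last argument is in $\adom(\J)$ belongs to $\J$. By induction on $j$, a $\pr{P}_j$-atom whose last two arguments are in $\adom(\J)$ therefore has all its arguments there, and has rank at most $j+1$. In the induction step, apply the hypothesis first to the second body atom and then to the first. It follows that $\E$ has derivation depth at most $k+2$.

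\subsubsection*{Its Chase}
The terms of $\Ch(\mathcal{T}_k)$ correspond bijectively to the finite binary trees with leaves labeled $0$ or $1$. The atom $\pr{P}_j(u,u',x,y)$ holds exactly when $u$ and $u'$ are the subtrees of $x$ and $y$ at one and the same address of length $2^j$. So $\E(x,y)$ holds exactly when, at some address of length $2^k$, the tree $x$ has a leaf $0$ and the tree $y$ has a leaf $1$.

This never happens for $x=y$. On the other hand, two distinct complete trees of height $2^k$ differ at some leaf, so they are joined by an edge. There are $2^{2^{2^k}}$ such trees, which completes the proof of Theorem~\ref{thm:depth}.

\section{Proving Theorem~\ref{thm:color}}\label{sec:color}

The idea is to build iterated Mycielski graphs whose levels are positions in an auxiliary graph. If that graph links its two ends, the chromatic number is large. Otherwise the construction falls apart into bipartite pieces.

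\subsection{Cones over a Board}

\begin{definition}
A \emph{board} $P$ is an undirected graph whose vertices are called \emph{positions}, some of them marked \emph{initial} and some \emph{final}. It is \emph{broken} if no path leads from an initial to a final position, and it has a $2$-coloring by $\{0,1\}$ in which all final positions have color $0$.

For an undirected graph $G$, the graph $\cone_P(G)$ has an \emph{apex} and a vertex $(u,p)$ for every vertex $u$ of $G$ and every position $p$. Two vertices $(u,p)$ and $(u',p')$ are adjacent if $u,u'$ are adjacent in $G$, and either $p,p'$ are adjacent in $P$ or $p=p'$ is initial. The apex is adjacent to all $(u,p)$ with $p$ final.
\end{definition}

Let $P_r$ be the path with $r\geq1$ positions, the first initial and the last final. Then $\cone_{P_r}(G)$ is the generalized Mycielskian of $G$ with $r$ levels. We use the following known result.

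\begin{theorem}[Stiebitz~\cite{Stiebitz}; see~\cite{GJS}]\label{thm:stiebitz}
For all $r\geq1$ and $d\geq0$, applying $\cone_{P_r}$ to a single edge $d$ times yields a graph of chromatic number $d+2$.
\end{theorem}

\begin{lemma}\label{lem:cone}
If $G$ is $c$-colorable, then $\cone_P(G)$ is $(c+1)$-colorable. If $G$ is bipartite and $P$ is broken, then $\cone_P(G)$ is bipartite.
\end{lemma}
\begin{proof}
For the first claim, give $(u,p)$ the color of $u$ and give the apex a new color.

For the second, use the colors $0$ and $1$. If $p$ is connected to an initial position, give $(u,p)$ the color of $u$. Otherwise give it the color of $p$. Give the apex color $1$. The two ends of an edge that avoids the apex lie over the same component of $P$. They are therefore colored by the same clause, and they get different colors. The neighbors of the apex lie over final positions, so they are colored by the second clause and get color $0$.
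\end{proof}

To reach a single valley query, we pass to the \emph{arc graph} $\delta(G)$. Its vertices are the directed edges of $G$, and it has an edge from $(u,u')$ to $(u',u'')$. The following is classical~\cite{HE}.

\begin{lemma}\label{lem:arc}
If $G$ is $c$-colorable, then so is $\delta(G)$. If $\delta(G)$ is $k$-colorable, then $G$ is $2^k$-colorable.
\end{lemma}
\begin{proof}
For the first claim, give $(u,u')$ the color of $u$. For the second, assign to $u$ the set of colors of the edges leaving it. The color of an edge $(u,u')$ belongs to the set of $u$ but not to that of $u'$.
\end{proof}

\subsection{Encoding Cones in Rules}

\subsubsection*{The Rule Set}
We describe a board by a unary predicate $\pr{Pos}$, a symmetric predicate $\pr{Step}$, and unary predicates $\pr{Init}$ and $\pr{Fin}$. Fix $k$ and put $d=2^k-1$. The rule set $\mathcal{S}_k$ starts with a single edge:
\begin{align*}
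\top&\to\exists z\;\pr{V}_0(z)\wedge\pr{O}_c(z)\qquad(c=0,1),\\
\pr{O}_0(x)\wedge\pr{O}_1(y)&\to\pr{H}_0(x,y)\wedge\pr{H}_0(y,x).
\end{align*}
Write $x=\langle u,p\rangle_j$ for $\pr{A}_j(u,x)\wedge\pr{B}_j(p,x)$. For each $0\leq j<d$ we add
\begin{align*}
\pr{V}_j(u)\wedge\pr{Pos}(p)&\to\exists z\;z=\langle u,p\rangle_j\wedge\pr{V}_{j+1}(z),\\
\top&\to\exists z\;\pr{Apex}_j(z)\wedge\pr{V}_{j+1}(z),\\
x=\langle u,p\rangle_j\wedge y=\langle u',p'\rangle_j\wedge\pr{H}_j(u,u')\wedge\pr{Step}(p,p')&\to\pr{H}_{j+1}(x,y),\\
x=\langle u,p\rangle_j\wedge y=\langle u',p\rangle_j\wedge\pr{H}_j(u,u')\wedge\pr{Init}(p)&\to\pr{H}_{j+1}(x,y),\\
\pr{B}_j(p,x)\wedge\pr{Fin}(p)\wedge\pr{Apex}_j(y)&\to\pr{H}_{j+1}(x,y)\wedge\pr{H}_{j+1}(y,x).
\end{align*}
Finally, we add
\begin{align*}
\pr{H}_d(u,u')&\to\exists z\;\pr{Tail}(u,z)\wedge\pr{Head}(u',z),\\
\pr{Head}(u,x)\wedge\pr{Tail}(u,y)&\to\E(x,y).
\end{align*}
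This rule set is non-recursive and streamlined.

\subsubsection*{Main Properties of the Encoding}

\begin{lemma}\label{lem:tower}
\begin{enumerate}
\item Let $\K$ be an instance, possibly infinite, that describes a board $P$ and uses no head predicate of $\mathcal{S}_k$. Then $\Ch(\K,\mathcal{S}_k)$ is $(d+2)$-colorable. If $P$ is broken, it is bipartite.
\item Let $\M$ be a model of $\mathcal{S}_k$ into which the description of some $P_r$ maps homomorphically. Then $\M$ is not $k$-colorable.
\end{enumerate}
\end{lemma}
\begin{proof}
In $\Ch(\K,\mathcal{S}_k)$, let $G_j$ be the graph with vertices $\pr{V}_j$ and edges $\pr{H}_j$. Each non-Datalog rule creates one term for each match of its body. So $G_0$ is a single edge, $G_{j+1}=\cone_P(G_j)$, and the $\E$-graph is $\delta(G_d)$ plus isolated vertices. Statement (1) follows from Lemmas~\ref{lem:cone} and~\ref{lem:arc}.

For (2), let $\K$ describe $P_r$. By Theorem~\ref{thm:stiebitz}, $G_d$ has chromatic number $2^k+1$. By Lemma~\ref{lem:arc}, $\Ch(\K,\mathcal{S}_k)$ is not $k$-colorable. It maps into $\M$ by universality, so $\M$ is not $k$-colorable either.
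\end{proof}

Both rule sets below consist of $\mathcal{S}_k$, some non-recursive streamlined rules that define a board, and the two rules
\[\top\to\exists z\;\pr{N}(z)\wedge\pr{Zero}(z),\qquad\pr{N}(x)\to\exists y\;\pr{Succ}(x,y)\wedge\pr{N}(y).\]
These two rules build a copy of $\mathbb{N}$. Every such rule set belongs to $\mathfrak{C}$. It is UCQ-rewritable by Lemma~\ref{lem:stack}. Its chase is obtained by first building the board and then running $\mathcal{S}_k$, so it is finitely colorable by Lemma~\ref{lem:tower}. The body of the last rule of $\mathcal{S}_k$ is a valley cover.

\subsection{A Board That Every Finite Model Repairs}

Write $p=[x,y]$ for $\pr{X}(x,p)\wedge\pr{Y}(y,p)$, and define a board by
\begin{align*}
\pr{N}(x)\wedge\pr{N}(y)&\to\exists p\;p=[x,y]\wedge\pr{Pos}(p),\\
p=[x,y]\wedge\pr{Zero}(x)\wedge\pr{Succ}(x,y)&\to\pr{Init}(p),\\
p=[x,x]&\to\pr{Fin}(p),
\end{align*}
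together with
\begin{multline*}
p=[x,y]\wedge p'=[x',y']\wedge\pr{Succ}(x,x')\wedge\pr{Succ}(y,z)\wedge\pr{Succ}(z,y')\\
\to\pr{Step}(p,p')\wedge\pr{Step}(p',p).
\end{multline*}

\begin{proof}[Proof of Theorem~\ref{thm:color}(1)]
In the chase, the positions form $\mathbb{N}^2$, and $(x,y)$ is adjacent to $(x+1,y+2)$. The initial position is $(0,1)$ and the final positions are the pairs $(x,x)$. The quantity $y-2x$ is constant on components. It equals $1$ at the initial position and is at most $0$ at final ones. The parity of $y-x$ is a $2$-coloring that vanishes at final positions. So the board is broken, and the chase is bipartite by Lemma~\ref{lem:tower}(1).

Let $\M$ be a finite model. Choose an element $a_0$ satisfying $\pr{N}$ and $\pr{Zero}$. For each $\pr{N}$-element $a$, choose a $\pr{Succ}$-successor $\sigma(a)$ satisfying $\pr{N}$, and put $a_i=\sigma^i(a_0)$. This sequence is eventually periodic. Take $n$ beyond the preperiod with $n+1$ divisible by the period, so that $a_{2n+1}=a_n$.

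For each $i\leq n$, choose a position $p_i$ of $\M$ with $p_i=[a_i,a_{2i+1}]$. Then $p_0$ is initial, $p_n$ is final, and $p_i$ is adjacent to $p_{i+1}$. So $P_{n+1}$ maps into $\M$, and $\M$ is not $k$-colorable by Lemma~\ref{lem:tower}(2).
\end{proof}

\subsection{A Board That Runs a Machine}

\begin{proof}[Proof of Theorem~\ref{thm:color}(2)]
Consider a deterministic two-counter machine with an initial state $q_0$ and a halting state $q_h$. Every other state has one instruction. It either increments a counter, or tests a counter for zero and decrements it if it is positive. It is undecidable whether such a machine halts when started with empty counters~\cite{Minsky}.

Our positions are the tuples $(q,\epsilon,x,y)$, where $q$ is a state, $\epsilon\in\{0,1\}$ and $x,y\in\mathbb{N}$. The initial position is $(q_0,0,0,0)$ and the final positions are the tuples $(q_h,0,x,y)$. Each non-final position has one \emph{next} position. For $q\neq q_h$, it is obtained by executing the instruction and flipping $\epsilon$. The next position of $(q_h,1,x,y)$ is $(q_h,0,x,y)$. Two positions are adjacent if one is the next position of the other.

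This board is defined by non-recursive streamlined rules that can be computed from the machine. For each pair $(q,\epsilon)$, the rule
\[\pr{N}(x)\wedge\pr{N}(y)\to\exists p\;p=[x,y]\wedge\pr{Pos}(p)\wedge\pr{State}_{q,\epsilon}(p)\]
creates the positions. Datalog rules define $\pr{Init}$, $\pr{Fin}$ and $\pr{Step}$. For a counter with old value $x$ and new value $x'$, they express an increment by $\pr{Succ}(x,x')$, a decrement by $\pr{Succ}(x',x)$, and the zero branch by $\pr{Zero}(x)$ with $x$ reused as the new value.

If the machine halts, a path leads from the initial position to a final one. The chase is then not $k$-colorable, by Lemma~\ref{lem:tower}(2).

Suppose that it does not halt. A position reaches a final one by iterating ``next'' if and only if its next position does. So this property is constant on components, and it fails at the initial position. Moreover, $\epsilon$ is a $2$-coloring that vanishes at final positions. The board is thus broken, and the chase is bipartite by Lemma~\ref{lem:tower}(1). An algorithm as in the statement would therefore decide halting.
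\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection*{Tournaments Versus Colorings}
For a UCQ-rewritable rule set with a loop-free chase, the size of the largest tournament is computable. The existence of a tournament of a given size is expressed by a UCQ, and the search over sizes stops by Theorem~\ref{thm:depth}.

By contrast, there is no function $F$ and algorithm that, on all of $\mathfrak{C}$, return a number between the chromatic number $\chi$ of the chase and $F(\chi)$. Otherwise Theorem~\ref{thm:color}(2) would fail for $k=\max(2,F(1),F(2))$. So an effective proof of the colorability conjecture of~\cite{LOT} cannot come with any approximation guarantee in terms of $\chi$. Likewise, by Theorem~\ref{thm:color}(1), no construction of finite models can keep their chromatic number bounded in terms of that of the chase.

\subsection*{Mixed Tournaments}
Let $\tour(m)$ be the largest possible size of a tournament under the assumptions of Theorem~\ref{thm:exact}. By Lemmas~\ref{lem:equal} and~\ref{lem:realize}, it has a purely combinatorial description. Consider words of length $m$ whose letters are pairs of distinct integers. Then $\tour(m)$ is the largest number of such words any two of which have, at some common position, letters of the form $(a,b)$ and $(b,c)$.

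Concatenating words gives $\tour(m+m')\geq\tour(m)\,\tour(m')$. Hence $\tour(m)^{1/m}$ converges, and by Theorem~\ref{thm:exact} its limit lies in $[3,4]$. This limit is the supremum of the Shannon capacities of the complements of the symmetric shift graphs studied in~\cite{ST}. The proof of Proposition~\ref{prop:upper}(2) shows that any family of more than $3^m$ words must rely on the case $c=a$. We have not found such a family.

\begin{question}
Is $\tour(m)=3^m$ for every $m$?
\end{question}

\end{document}
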